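# Contracting Dynamics for Lipschitz Equations: An Exact Criterion, a Universal Solver, and an Exponential Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which globally Lipschitz equations $F(x)=0$ on $\mathbb R^n$ admit a contracting linear solver. Such a solver is a linear time-invariant system in feedback with finitely many copies of $F$, all evaluated at the solution at equilibrium. One exists, in some norm, if and only if the closed convex hull of the Jacobians of $F$ contains no singular matrix. The least singular value over this hull is the supremum of the contraction rates at unit input gain. Moreover, a single solver works for all maps with given dimension and given bounds on these singular values. Both constructions have at least exponential size, and both yield tracking bounds for time-varying equations. For monotone maps, $2n$ states suffice. In general, exponential cost is unavoidable. On a class with bounded condition number, every continuously differentiable solver has worst-case cost $2^{\Omega(n)}$, where cost combines the number of evaluations, the stiffness and the overshoot. On the same class, a fixed-coefficient iteration halves the distance to the solution with $O(1)$ evaluations, but needs $2^{\Omega(n)}$ to halve the distance between two runs.

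## I. Introduction

*Problem description and motivation:* Many time-varying optimization problems reduce to following the zero of a map $F(\cdot,\theta)$ as the parameter $\theta$ moves. Davydov, Centorrino, Gokhale, Russo, and Bullo [1] showed that contracting dynamics follow their equilibrium with an error at most proportional to $|\dot\theta|$. They then proved contractivity of three optimization flows, using a suitable norm for each, and called for further results of this kind.

This leaves the scope of the approach open. When a natural flow is not contracting, another system with more states and another norm might be. We therefore ask which equations admit contracting dynamics at all, and how large those dynamics must be.

*Literature review:* For contraction theory we refer to [2], [3]. Most results give sufficient conditions for a prescribed architecture. Examples are primal-dual and splitting flows [1], [4], [5], and implicit neural networks and integral controllers [6]–[8]. They rely on monotonicity, diagonal dominance or matrix inequalities.

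Nonsingularity of a convex hull of Jacobians is the hypothesis of Clarke's inverse function theorem [9]. The closest work to ours is by Blanchini, Fenu, Giordano, and Pellegrino [10]. They drive $F(x)$ to zero when the Jacobian lies in a known nonsingular polytope. Their min-max law is nonlinear, and it guarantees convergence rather than contraction. In robust stabilization generally, nonlinear laws cannot be replaced by linear ones [11], [12]. Lifts to the maximum norm are a classical way to certify systems that are already stable [13]. Here a lift is used to create stability.

Particular convergent methods are known not to be contractive [14], [15]. Our lower bound applies to all methods in the models defined below.

*Contributions:* Let $\sigma$ be the least singular value over the closed convex hull of the Jacobians of a globally Lipschitz map $F$.

First, Theorem 2 shows that a contracting linear solver exists if and only if $\sigma>0$. No monotonicity is needed. The solver can be chosen cooperative and contracting in the maximum norm, with a normalized rate arbitrarily close to the optimal value $\sigma$. The construction adapts the Lax–Friedrichs stencil for Hamilton–Jacobi equations [16].

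Second, Theorem 4 gives one linear solver that contracts on all maps with given dimension, Lipschitz bound and lower bound on $\sigma$. In particular, it contracts on both $F$ and $-F$. It borrows the averaging idea of universal portfolios [17]. Corollary 5 gives the resulting tracking bounds.

Third, Theorem 6 shows that for monotone $F$, a known flow with $2n$ states [18], [19] is contracting whenever any linear solver is.

Finally, Theorem 7 proves an exponential lower bound for continuously differentiable solvers and for fixed-coefficient iterations. It holds even when the Jacobian set is known and has bounded condition number. On the same class, convergence without contraction takes a dimension-independent number of evaluations per halving. The proof uses the query complexity of Brouwer fixed points [20], [21], hidden rotations in the spirit of [22], and a count of sign patterns.

## II. Notation and Preliminaries

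*a) Notation:* We write $|\cdot|$ for the Euclidean norm, its induced matrix norm, and the cardinality of a set. The symbol $\|\cdot\|$ denotes a general norm, and $\mathbf 1$ is the all-ones vector. Inequalities between vectors are entrywise. The unit sphere of $\mathbb R^n$ has a $\delta$-net with at most $(1+2/\delta)^n$ points.

*b) Contraction theory:* A locally Lipschitz vector field $G$ is *contracting with rate* $c>0$ in $\|\cdot\|$ if any two trajectories satisfy $\|z(t)-\tilde z(t)\|\le \mathrm e^{-ct}\|z(0)-\tilde z(0)\|$. This is the strong infinitesimal contractivity of [1]. With $\mu$ the logarithmic norm, we use the following standard facts [3].

- (C1) If $G$ is contracting with rate $c$, then $\mu(DG(z))\le-c$ wherever $G$ is differentiable.
- (C2) $G$ is contracting with rate $c$ if, for all $z,\tilde z$, one has $G(z)-G(\tilde z)=M(z-\tilde z)$ for some $M$ with $\mu(M)\le -c$. We call $M$ a *secant matrix*.
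- (C3) The function $\mu$ is convex. The bound $\mu(M)\le-c$ is equivalent to $\|\mathrm e^{tM}\|\le \mathrm e^{-ct}$ for all $t\ge0$, and it implies $\|Mv\|\ge c\|v\|$.
- (C4) Let $M$ be Metzler (nonnegative off the diagonal) and let $\eta>0$. In the norm $\max_i|z_i|/\eta_i$, one has $\mu(M)=\max_i(M\eta)_i/\eta_i$.

A vector field that admits Metzler secant matrices is *cooperative*.

*c) Nonsmooth analysis:* For a globally Lipschitz $F:\mathbb R^n\to\mathbb R^n$, let $\mathcal J_F$ be the closed convex hull of its Jacobians at all points of differentiability. By the mean value theorem [9, Prop. 2.6.5],
$$F(x)-F(y)=J(x-y)\quad\text{for some }J\in\mathcal J_F.\tag{1}$$
For a compact convex set of matrices $\mathcal J$, put
$$\sigma(\mathcal J)=\min_{J\in\mathcal J,\ |p|=1}|Jp|,\qquad L(\mathcal J)=\max_{J\in\mathcal J}|J|.$$
Its *condition number* is $\kappa=L/\sigma$. If $\sigma(\mathcal J_F)>0$, then (1) and invariance of domain show that $F$ is a bijection whose inverse is $1/\sigma(\mathcal J_F)$-Lipschitz.

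Suppose $\sigma(\mathcal J)>0$ and $|p|=1$. Normalizing the point of the convex set $\mathcal Jp$ nearest to the origin gives a unit vector $a_p$ with
$$a_p^\top Jp\ge\sigma(\mathcal J)\qquad\text{for all }J\in\mathcal J.\tag{2}$$

## III. Existence of Contracting Solvers

We consider dynamics that access $F$ only through its values.

**Definition 1 (Solver).** A *solver* with $N$ states and $r$ evaluations is a system
$$\dot z=\Phi\big(z,F(q_1(z)),\dots,F(q_r(z))\big)=:G_F(z)$$
together with a map $\iota:\mathbb R^n\to\mathbb R^N$. The maps $\Phi,q_i,\iota$ are continuously differentiable and satisfy, for all $x$ and $i$,
$$q_i(\iota(x))=x,\qquad\Phi(\iota(x),0,\dots,0)=0.$$
The solver is *linear* if these maps are linear. In that case $\iota(x)=Ex$ and
$$G_F(z)=Pz+\sum_{i=1}^rB_iF(C_iz),\qquad PE=0,\quad C_iE=I.$$

If $F(x^\star)=0$, then $\iota(x^\star)$ is an equilibrium. If $G_F$ is also contracting, the output $q_1(z(t))$ converges to $x^\star$. The three flows of [1] have the form $\dot z=-F(z)$ for a suitable optimality map $F$, so they are linear solvers with $r=1$.

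Our construction keeps a separate estimate $w_p$ of $p^\top x^\star$ for many directions $p$. Fix $\delta\in(0,1]$ and a $\delta$-net $\mathcal P$ of the unit sphere with $|\mathcal P|\le(3/\delta)^n$. Put $(Ex)_p=p^\top x$. For each $p\in\mathcal P$, Lemma 8 in Appendix A provides a row vector $m_p$ and a matrix $C_p$ with
$$m_pE=p^\top,\quad C_pE=I,\quad m_p\mathbf 1=1+3\delta^2,\quad C_p\mathbf 1=p,\tag{3}$$
$$m_p+y^\top C_p\ge0\quad\text{whenever }|y|\le\delta/n.\tag{4}$$
Given a compact convex $\mathcal J$ with $\sigma(\mathcal J)>0$ and $L=L(\mathcal J)$, define the *lifted dynamics*
$$\dot w_p=\frac{nL}{\delta}(m_pw-w_p)-a_p^\top F(C_pw),\qquad p\in\mathcal P.\tag{5}$$
By (3), this is a linear solver.

**Theorem 2 (Exact criterion).** *A globally Lipschitz map $F$ admits a linear solver that is contracting in some norm if and only if $\sigma(\mathcal J_F)>0$. More precisely:*

*(i) Suppose a linear solver is contracting on $F$ with rate $c$, in a norm scaled so that $\|Ex\|\ge|x|$ for all $x$. If $\|\sum_iB_ig\|\le\beta|g|$ for all $g$, then $c\le\beta\,\sigma(\mathcal J_F)$.*

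*(ii) Let $\mathcal J$ be compact and convex, with $\sigma=\sigma(\mathcal J)>0$ and condition number $\kappa$. Let $\varepsilon\in(0,1)$ and $\delta=\varepsilon/(3n\kappa)$. For every $F$ with $\mathcal J_F\subseteq\mathcal J$, the dynamics (5) are cooperative and contracting in $\|\cdot\|_\infty$ with rate $(1-\varepsilon)\sigma$. They have at most $(9n\kappa/\varepsilon)^n$ states, and one may take $\beta=1+\varepsilon$ in (i).*

*Proof.* For item (i), let $M(J)=P+\sum_iB_iJC_i$. If $F$ is differentiable at $x$, then $G_F$ is differentiable at $Ex$ with Jacobian $M(DF(x))$. Since $M$ is affine, (C1) and (C3) give $\mu(M(J))\le-c$ for all $J\in\mathcal J_F$. Hence, for every unit vector $p$,
$$c\le c\|Ep\|\le\|M(J)Ep\|=\Big\|\sum_iB_iJp\Big\|\le\beta|Jp|.$$

For item (ii), put $k=nL/\delta$ and apply (1) to each evaluation in (5). This gives matrices $J_p\in\mathcal J$ and a secant matrix $M$ such that row $p$ of $M+kI$ equals
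$$k\,(m_p+y_p^\top C_p),\qquad y_p=-J_p^\top a_p/k.$$
Since $|y_p|\le\delta/n$, this row is nonnegative by (4). Thus $M$ is Metzler. By (2) and (3),
$$(M\mathbf 1)_p=3k\delta^2-a_p^\top J_pp\le3nL\delta-\sigma=-(1-\varepsilon)\sigma.$$
Contractivity follows from (C2) and (C4). Finally, $\|Ex\|_\infty\ge(1-\delta^2/2)|x|$ and $|a_p^\top g|\le|g|$. The norm $(1+\varepsilon)\|\cdot\|_\infty$ therefore meets the conditions of (i) with $\beta=1+\varepsilon$. ∎

**Remark 3.** The proof shows that the Euler map $w\mapsto w+G_F(w)/k$ is an order-preserving contraction in $\|\cdot\|_\infty$. It therefore converges under totally asynchronous updates [23, Ch. 6], without any diagonal dominance of $F$. △

The dynamics (5) need the vectors $a_p$, and hence the set $\mathcal J$. We now remove this requirement by trying all candidates for $a_p$ in parallel. Each candidate drives a chain of states. The benefit of a good candidate grows geometrically along its chain, relative to the harm that a bad candidate can do.

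Given $L>0$ and $\kappa\ge1$, let $\mathcal A$ be a $1/(2\kappa)$-net of the unit sphere with $|\mathcal A|\le(5\kappa)^n$. Put
$$H=\lceil10\kappa\ln(2|\mathcal A|)\rceil,\qquad\delta=\frac{2^{-H}}{6n},\qquad\rho_j=\frac{2^{-j}\delta}{2n},$$
and take $\mathcal P,m_p,C_p$ for this $\delta$. For $p\in\mathcal P$, $a\in\mathcal A$ and $1\le j\le H$, the *universal dynamics* are
$$\begin{aligned}\dot v^{p,a}_j&=-v^{p,a}_j+\frac{v^{p,a}_{j-1}+m_pw}{2}-\frac{\rho_j}{L}\,a^\top F\Big(C_pw+\frac{m_pw-v^{p,a}_{j-1}}{4\rho_j}\,p\Big),\\ \dot w_p&=-w_p+\frac1{|\mathcal A|}\sum_{a\in\mathcal A}v^{p,a}_H,\end{aligned}\tag{6}$$
where $v_0^{p,a}$ abbreviates $m_pw$. This is a linear solver, with $\iota(x)$ given by $w_p=v_j^{p,a}=p^\top x$. It has $\exp(O(n^2\kappa\ln(2\kappa)))$ states.

**Theorem 4 (Universal solver).** *There is $c=c(n,\kappa)>0$ with the following property. For every $F$ with $L(\mathcal J_F)\le L$ and $\sigma(\mathcal J_F)\ge L/\kappa$, the dynamics (6) are cooperative and contracting with rate $c$ in a weighted maximum norm. The weights depend on $F$ and lie in $[1/2,2]$.*

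*Proof.* Replacing $F$ by $F/L$, assume $L=1$. Form a secant matrix $M$ using (1). In the row of $v_j=v_j^{p,a}$, let $J\in\mathcal J_F$ be the matrix that appears, and put $s=a^\top Jp\in[-1,1]$. This row is the linear form
$$-v_j+\Big(\frac12+\frac s4\Big)v_{j-1}+\Big[\Big(\frac12-\frac s4\Big)m_p-\rho_j\,a^\top JC_p\Big]w.$$
Since $\frac12\pm\frac s4\ge\frac14$ and $4\rho_j\le\delta/n$, property (4) shows that $M$ is Metzler.

By (2), for each $p$ we can select one *good* $a\in\mathcal A$ with $a^\top Jp\ge1/(2\kappa)$ for all $J\in\mathcal J_F$. Put $\gamma=1+1/(8\kappa)$ for the good $a$, and $\gamma=1/4$ for the others. In both cases,
$$1+s/2-\gamma\ge1/(8\kappa).$$
Give each $w_p$ the weight $1$, and give $v_j$ the weight
$$\eta_j=1+3\delta^2-2\rho_j(\gamma^j-1).$$
These weights lie in $[1/2,2]$, because $2\rho_j$ and $2\rho_j\gamma^j$ are at most $\delta\le1/12$. For $j=0$ the formula gives $m_p\mathbf 1$, in agreement with $v_0=m_pw$.

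Using (3) and $\rho_{j-1}=2\rho_j$, the entry of $M\eta$ in the row of $v_j$ is
$$\begin{aligned}&-\eta_j+1+3\delta^2-2\rho_j\Big(1+\frac s2\Big)(\gamma^{j-1}-1)-\rho_js\\ &\qquad=-2\rho_j\gamma^{j-1}\Big(1+\frac s2-\gamma\Big)\le-\frac{\rho_H4^{-H}}{\kappa}.\end{aligned}$$
For the good $a$, the choice of $H$ gives $\gamma^H\ge2|\mathcal A|$. The average of $\gamma^H$ over $\mathcal A$ is therefore at least $2$. Since $\rho_H=3\delta^2$, the entry of $M\eta$ in the row of $w_p$ is at most $3\delta^2-2\rho_H=-3\delta^2$. Both bounds depend only on $n$ and $\kappa$, and (C2) and (C4) complete the proof. ∎

*Parameter-varying case:* Let $F(x,\theta)$ be $\ell_\theta$-Lipschitz in $\theta$, uniformly in $x$. Let $\theta(\cdot)$ be continuously differentiable with $|\dot\theta|\le\nu$. We run the solvers with $F(\cdot,\theta(t))$ in place of $F$, and write $x^\star(t)$ for its zero.

**Corollary 5 (Equilibrium tracking).**

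*(i) In the setting of Theorem 2(ii), if $\mathcal J_{F(\cdot,\theta)}\subseteq\mathcal J$ for all $\theta$, then (5) satisfies*
$$\limsup_{t\to\infty}\ \max_{p\in\mathcal P}|w_p(t)-p^\top x^\star(t)|\le\frac{\ell_\theta\,\nu}{(1-\varepsilon)^2\sigma^2}.$$

*(ii) If each $F(\cdot,\theta)$ separately satisfies the hypotheses of Theorem 4, then the state $z$ of (6) satisfies*
$$\limsup_{t\to\infty}\|z(t)-\iota(x^\star(t))\|_\infty\le\frac{4\ell_\theta\,\nu}{Lc^2}.$$

*Proof.* Fix $t$ and put $z^\star=\iota(x^\star(t))$. Use the norm in which the field frozen at $\theta(t)$ contracts, say with rate $c$. Let $\ell$ be the Lipschitz constant of the field in $\theta$ for this norm. For $s\le t$, the upper Dini derivative obeys
$$D^+\|z(s)-z^\star\|\le-c\|z(s)-z^\star\|+\ell\nu(t-s).$$
Hence $\|z(t)-z^\star\|\le \mathrm e^{-ct}\|z(0)-z^\star\|+\ell\nu/c^2$. The first term tends to zero, since $x^\star(t)$ grows at most linearly. In (i), $\ell\le\ell_\theta$. In (ii), $\ell\le2\ell_\theta/L$, and returning to $\|\cdot\|_\infty$ costs another factor $2$. ∎

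Item (i) has the form of the tracking bound in [1], with $\sigma$ in the role of the contraction rate. It holds even when $\dot x=-F(x,\theta)$ is unstable.

## IV. Monotone Equations and Canonical Problems

Gradient maps of convex functions and saddle maps of convex-concave functions are monotone. For monotone maps, one auxiliary vector replaces the large lift. Consider the linear solver
$$\dot x=-F(x)-L(x-u),\qquad\dot u=L(x-u).\tag{7}$$
Convergence of such flows is studied in [18], [19].

**Theorem 6 (Monotone equations).** *Let $F$ be monotone and $L$-Lipschitz, and let $\sigma=\sigma(\mathcal J_F)$. The dynamics (7) are contracting in some norm if and only if $\sigma>0$. In that case they have rate $\sigma^2/(1000L)$ in a norm with $|z|\le\|z\|\le2|z|$.*

*Proof.* Necessity is Theorem 2(i). For sufficiency, rescale $F$ and time so that $L=1$. For piecewise constant $J(t)\in\mathcal J_F$, consider the secant system
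$$\dot\xi=-J(t)\xi-d,\qquad\dot\zeta=d,\qquad d=\xi-\zeta.$$
Every $J\in\mathcal J_F$ satisfies $J+J^\top\succeq0$, so $V=|\xi|^2+|\zeta|^2$ obeys $\dot V\le-2|d|^2$. Put $\Delta^2=\int_0^1|d|^2dt$. On $[0,1]$ we have
$$|\xi(t)-\zeta(0)|\le|d(t)|+\Delta,\qquad\dot d=-J\xi-2d.$$

By (2), there is a unit vector $a$ with $a^\top J\zeta(0)\ge\sigma|\zeta(0)|$ for all $J\in\mathcal J_F$. Let $b(t)=6t(1-t)$, which has integral $1$ and maximum $3/2$ on $[0,1]$. Integration by parts gives
$$\sigma|\zeta(0)|-\tfrac52\Delta\le\int_0^1b\,a^\top J\xi\,dt=\int_0^1(\dot b-2b)\,a^\top d\,dt\le9\Delta.$$
Thus $|\zeta(0)|\le12\Delta/\sigma$. The identity $d(0)=\int_0^1\big(d-(1-t)\dot d\big)dt$ gives $|d(0)|\le|\zeta(0)|+5\Delta$. Therefore $|\xi(0)|\le29\Delta/\sigma$ and $V(0)\le1000\Delta^2/\sigma^2$, so
$$V(1)\le V(0)-2\Delta^2\le(1-\sigma^2/500)\,V(0).$$

With $c=\sigma^2/1000$, every transition matrix of the secant system thus satisfies $|X(t)|\le2\mathrm e^{-ct}$. As in [13], define $\|z\|=\sup \mathrm e^{ct}|X(t)z|$, the supremum being over $t\ge0$ and $J(\cdot)$. Then $|z|\le\|z\|\le2|z|$, and each matrix $M$ of the secant system has $\|\mathrm e^{tM}\|\le \mathrm e^{-ct}$. Apply (C3) and (C2). ∎

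**Example 1 (Equality constraints).** Let $A$ have full row rank, and let $f$ be convex with Lipschitz gradient. Assume that $f$ is uniformly strongly convex only along $\ker A$. The map $F(x,\lambda)=(\nabla f(x)+A^\top\lambda,\ b-Ax)$ is monotone. Each element of $\mathcal J_F$ is a saddle matrix whose leading block is positive definite on $\ker A$, so it is nonsingular. Theorem 6 therefore gives contracting dynamics without the full strong convexity assumed in [1].

**Example 2 (Linear complementarity).** The equation $F(x)=\min\{x,Mx+b\}=0$ has a unique solution for every $b$ exactly when all principal minors of $M$ are positive [24]. Every element of $\mathcal J_F$ has the form $I-S+SM$, with $S$ diagonal and $0\preceq S\preceq I$. Its determinant is a convex combination of $1$ and these minors. By Theorem 2, every such well-posed problem has a contracting solver.

The forward-backward flow $\dot x=-x+\max\{0,x-\gamma(Mx+b)\}$ does not suffice. Take $M=I+3\Pi$, with $\Pi$ the $3\times3$ cyclic permutation matrix. Its principal minors are $1$ and $28$, but two of its eigenvalues have real part $-1/2$. A positive solution is then unstable for every $\gamma>0$.

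## V. The Cost of Contraction

We measure cost in two ways. In continuous time, suppose a solver contracts on $F$ with rate $c$ in $\|\cdot\|$. Let $\Lambda$ be a Lipschitz constant of $G_F$ in this norm near $z^\star=\iota(x^\star)$. Let $K=\|Dq_1(z^\star)\|\,\|D\iota(x^\star)\|\ge1$, with operator norms taken between $\|\cdot\|$ and $|\cdot|$. Define
$$\operatorname{cost}=r\,(\Lambda/c)^2\ln(2K).$$
As the proof below shows, forward Euler halves the linearized output error with at most $8\cdot\operatorname{cost}$ evaluations. The number of states is not charged.

For (5) with $\varepsilon=1/2$, we may take $\Lambda=2nL/\delta$, and (3)–(4) give $K\le4n/\delta$. Its cost is therefore $(2n\kappa)^{O(n)}$.

In discrete time, a *fixed-coefficient iteration* with $T$ evaluations is a map $x\mapsto S_F(x)=x_{T+1}$, where
$$x_k=x+\sum_{j<k}W_{kj}F(x_j),\qquad k=1,\dots,T+1,\tag{8}$$
and the $W_{kj}$ are arbitrary $n\times n$ matrices.

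**Theorem 7 (Exponential separation).** *There are absolute constants $\alpha,\kappa_0,T_0>0$ such that, for every sufficiently large $n$, some compact convex set $\mathcal J\subset\mathbb R^{n\times n}$ with condition number at most $\kappa_0$ has the following properties. Write $\mathcal F=\{F:\mathcal J_F\subseteq\mathcal J\}$.*

*(i) For every solver, linear or not, there is $F\in\mathcal F$ such that the cost is at least $2^{\alpha n}$ in every norm, if any, in which $G_F$ is contracting.*

*(ii) If an iteration (8) satisfies $|S_F(x)-S_F(y)|\le\frac12|x-y|$ for all $F\in\mathcal F$ and all $x,y$, then $T\ge2^{\alpha n}$.*

*(iii) Some iteration (8) with $T\le T_0$ satisfies $|S_F(x)-x^\star|\le\frac12|x-x^\star|$ for all $F\in\mathcal F$ and all $x$, where $F(x^\star)=0$.*

*Proof.* Differentiating (8) formally, with $J_k=DF(x_k)$, gives
$$R_k=I+\sum_{j<k}W_{kj}J_jR_j.\tag{9}$$
Proposition 10 in Appendix B supplies constants $\alpha_1,\sigma_1>0$ and a finite set $\mathcal V\ni I$ with $L(\operatorname{conv}\mathcal V)\le12$ and $\sigma(\operatorname{conv}\mathcal V)\ge\sigma_1$, such that
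$$T\le2^{\alpha_1n}\ \Longrightarrow\ \max_{J_1,\dots,J_T\in\mathcal V}|R_{T+1}|>\tfrac12\quad\text{for every }(W_{kj}).\tag{10}$$
Let $\mathcal J$ be the closed $\sigma_1/2$-neighborhood of $\operatorname{conv}\mathcal V$. Put $\kappa_0=26/\sigma_1$, $\alpha=\alpha_1/2$ and $\epsilon=\sigma_1/32$.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[1,\infty)$, and satisfies $|t\chi'(t)|\le\epsilon$. It exists because $\int_0^1dt/t=\infty$. For a point $y$, a radius $\varrho$ and a matrix $Y$, define the *patch*
$$\pi_{y,\varrho,Y}(x)=\chi(|x-y|/\varrho)\,Y(x-y).$$
It vanishes at $y$ and has Jacobian $Y$ near $y$. Its Jacobian is everywhere within $\epsilon|Y|$ of the segment $[0,Y]$.

For item (i), translate the state so that $\iota(0)=0$. Let $P,B_i$ be the partial derivatives of $\Phi$ at the origin, and put $C_i=Dq_i(0)$ and $E=D\iota(0)$. Then $PE=0$ and $C_iE=I$. Merge indices with equal $C_i$ by adding their $B_i$, which leaves $r'\le r$ indices.

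Choose $z_0$ so that the points $C_iz_0$ are distinct and nonzero. Choose $\varrho$ so that the closed balls of radius $\varrho$ around them are disjoint and lie in an annulus $0<a<|x|<b$. Put $s_l=(a/b)^l$, so that the copies of the annulus scaled by $s_l$ are disjoint. Let $(J_{l,1},\dots,J_{l,r'})$, $l\ge1$, run through every tuple in $\mathcal V^{r'}$ infinitely often. Define
$$F(x)=x+\sum_{l,i}\pi_{s_lC_iz_0,\ s_l\varrho,\ J_{l,i}-I}(x).$$
This map is continuous and $F(0)=0$. Away from $0$ it is smooth, with Jacobian in $\mathcal J$. If it is differentiable at $0$, its Jacobian there is $I$, because $F$ is the identity on spheres shrinking to $0$. Hence $F\in\mathcal F$.

Since $q_i(s_lz_0)=s_lC_iz_0+o(s_l)$, the Jacobian of $F$ at $q_i(s_lz_0)$ is $J_{l,i}$ for large $l$. Every matrix $M=P+\sum_iB_iJ_iC_i$ with $J_i\in\mathcal V$ is therefore a limit of Jacobians $DG_F(s_lz_0)$. If $G_F$ is contracting, it follows that $\mu(M)\le-c$ and $c\le\|M\|\le\Lambda$. With $h=c/(3\Lambda^2)$,
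$$\|I+hM\|\le\|\mathrm e^{hM}\|+h^2\Lambda^2\le1-hc+\tfrac32h^2\Lambda^2=1-\frac{c^2}{6\Lambda^2}.$$

Set $Z_0=E$ and $Z_{k+1}=(I+hM_k)Z_k$, where $M_k$ is built from an arbitrary tuple $(J^k_i)_i\in\mathcal V^{r'}$. After $m=\lceil6(\Lambda/c)^2\ln(2K)\rceil$ steps we have $|C_1Z_m|\le1/2$. Because $(I+hP)E=E$,
$$C_iZ_k=I+\sum_{j<k}\sum_{i'}hC_i(I+hP)^{k-1-j}B_{i'}\,J^j_{i'}\,C_{i'}Z_j.$$
This is a recursion (9) with $T=r'm$ and $R_{T+1}=C_1Z_m$. By (10), $8\cdot\operatorname{cost}\ge r'm>2^{\alpha_1n}$, which proves (i) for large $n$.

For item (ii), first merge evaluations whose coefficient rows in (8) coincide. This does not change $S_F$ or increase $T$. Afterwards, for $j<k\le T$, the difference $x_k-x_j$ is a nonzero linear function of the values $F(x_1),\dots,F(x_{k-1})$.

We claim that some smooth $F_0$ with $\sup|DF_0-I|<\epsilon$ makes $x_1,\dots,x_T$ distinct when $x=0$. Start with the identity, and suppose that the first $k-1$ points are distinct. Perturb their $k-1$ values slightly and recompute the points from (8). Adding small bump functions of fixed radius to $F_0$, centered at the new points, realizes the new values and preserves the strict bound. A generic perturbation makes $x_k$ distinct from the earlier points. The claim follows by induction.

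Given $J_1,\dots,J_T\in\mathcal V$, add to $F_0$ disjoint patches at the points $x_k$ with $Y=J_k-DF_0(x_k)$. The resulting map $F$ has Jacobians within $16\epsilon$ of $\operatorname{conv}\mathcal V$, so $F\in\mathcal F$. It has the same points $x_k$, and $DF(x_k)=J_k$. Thus $|R_{T+1}|=|DS_F(0)|\le1/2$ for all choices of the $J_k$, and (10) proves (ii).

For item (iii), we use the classical method of continuity. Since $I\in\mathcal J$, the maps $F_t(x)=(1-t)x+tF(x)$, $0\le t\le1$, belong to $\mathcal F$. Let $h=1/\lceil8\kappa_0\rceil$, so that $h(L(\mathcal J)+1)/\sigma(\mathcal J)\le1/4$. For $t=0,h,\dots,1$ we define a procedure that takes $(x,y)$ and at least halves the distance from $x$ to $F_t^{-1}(y)$.

At level $0$, return $y$. At level $t+h$, compute $y'=y-h(F(x)-x)$. Then apply the level-$t$ procedure three times with target $y'$, starting from $x$. To check this step, let $x^\star=F_{t+h}^{-1}(y)$ and $\bar x=F_t^{-1}(y')$. Since $F_t(x^\star)=y-h(F(x^\star)-x^\star)$, we have $|\bar x-x^\star|\le\frac14|x-x^\star|$. The final error is therefore at most
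$$\Big(\frac14+\frac18\cdot\frac54\Big)|x-x^\star|\le\frac12|x-x^\star|.$$

Level $1$ with $y=0$ uses at most $T_0=3^{1/h}$ evaluations and fixed linear combinations. In each nested call at level $t$, the initial point has coefficient $1$ in the first argument and $1-t$ in the second. Hence the procedure has the form (8). ∎

## VI. Discussion

For linear solvers, the contraction approach of [1] applies exactly when the global form of Clarke's condition holds. This includes nonmonotone problems whose natural flows are unstable. Monotonicity instead controls the size of the solver: it permits $2n$ states, whereas general equations can force exponential cost.

The results have several limits. The criterion concerns a given map $F$, and a reformulation of the same problem may have a different Jacobian hull. The dynamics (5) and (6) are too large for use in high dimension. The lower bound does not cover nonsmooth architectures or methods that evaluate $DF$, and its hard set is not explicit.

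Two questions remain open. At bounded condition number, does the optimal cost grow like $2^{O(n)}$, or is the factor $\ln n$ in the exponent for (5) needed? Do the complementarity problems of Example 2 admit contracting solvers of cost polynomial in $n$ and $\kappa$?

## Appendix A. A Positive Stencil

**Lemma 8 (Positive stencil).** *For each $p\in\mathcal P$ there are $m_p$ and $C_p$ satisfying (3) and (4).*

*Proof.* Every unit vector has inner product at least $1-\delta^2/2\ge(1+\delta^2)^{-1}$ with some point of $\mathcal P$. Hence $\operatorname{conv}\mathcal P$ contains the ball of radius $(1+\delta^2)^{-1}$. So for any $u\in\mathbb R^n$ and $s\ge(1+\delta^2)|u|$, there is a row vector $\lambda\ge0$ with $\lambda E=u^\top$ and $\lambda\mathbf 1=s$.

Let $e_j$ be the standard basis vectors. Using $|u|\le(1+|u|^2)/2$,
$$(1+\delta^2)|p\pm\delta e_j|\le(1+\delta^2)(1\pm\delta p_j+\delta^2/2)\le1\pm\delta p_j+3\delta^2.$$
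Choose $\lambda_j^\pm\ge0$ with $\lambda_j^\pm E=(p\pm\delta e_j)^\top$ and $\lambda_j^\pm\mathbf 1=1\pm\delta p_j+3\delta^2$. Put $m_p=\frac1{2n}\sum_j(\lambda_j^++\lambda_j^-)$, and let row $j$ of $C_p$ be $(\lambda_j^+-\lambda_j^-)/(2\delta)$. Then (3) holds, and (4) follows from
$$m_p+y^\top C_p=\sum_{j,\pm}\Big(\frac1{2n}\pm\frac{y_j}{2\delta}\Big)\lambda_j^\pm.\qquad∎$$

## Appendix B. A Hard Set of Jacobians

We use three known results.

**(F1) Brouwer queries** ([21], building on [20]; see also [25, Sec. 1.4]). There are constants $\varepsilon_0\in(0,1)$, $\Lambda_0\ge1$ and $\alpha_0>0$ such that the following holds for large $d$. Suppose a randomized algorithm finds, for every $\Lambda_0$-Lipschitz $f:[0,1]^d\to[0,1]^d$, a point with $|x-f(x)|\le\varepsilon_0\sqrt d$ with probability at least $2/3$. Then it uses more than $2^{\alpha_0d}$ evaluations in the worst case.

Scale the cube by $d^{-1/2}$ and compose $f$ with the projection onto it, obtaining a map $\varphi$ on $\mathbb R^d$. Projecting $x$ does not increase $|x-\varphi(x)|$. So for each randomized algorithm with at most $2^{\alpha_0d}$ evaluations, there is a $\Lambda_0$-Lipschitz $\varphi:\mathbb R^d\to\mathbb R^d$ with $|\varphi|\le1$ such that, with probability at least $1/3$, every query satisfies $|x-\varphi(x)|>\varepsilon_0$.

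**(F2) Sign patterns** (Warren's bound, [26, Thm. 6.2.1]). If $s\ge k\ge2$, then $s$ real polynomials of degree at most $D$ in $k$ variables have at most $(50Ds/k)^k$ sign patterns.

**(F3) Concentration** [27, Lemma 2.2]. If $u$ is uniform on the unit sphere of $\mathbb R^m$ and $y$ is fixed, then $\Pr(|u^\top y|>s|y|)\le2\mathrm e^{-ms^2/2}$.

The plan is to make a hard Brouwer map look like a well-conditioned equation with a hidden zero $\omega$. Fix absolute constants $\delta_0,\tau$ by
$$(8+5\Lambda_0)\sqrt{\delta_0}=\varepsilon_0/64,\qquad\tau=\delta_0^3/4.$$
Let $d$ be even and let $\varphi$ be $\Lambda_0$-Lipschitz with $|\varphi|\le1$. Let $\omega$ be a unit vector, and let $Q$ be orthogonal and skew-symmetric. For $x\ne\omega$ put
$$t=|x-\omega|^{-1},\qquad v=t(x-\omega),\qquad g=t(x-\varphi(x)).$$
Call $x$ *admissible* if
$$|x-\varphi(x)|>\varepsilon_0,\quad|\omega^\top x|\le\tau|x|,\quad|\omega^\top\varphi(x)|\le\tau,\quad|g^\top Qv|\le\tau.\tag{11}$$
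The second condition alone gives $|x-\omega|^2\ge(1+|x|^2)/4$. Thus $t\le2$ and $t|x|\le2$, and so
$$|g-v|\le2t,\qquad|g|\le5,\qquad|\omega^\top v+t|\le2\tau.\tag{12}$$
For admissible $x$, put $\hat g=Q^\top g$ and
$$J_x=Q\Big(I-vv^\top+\hat gv^\top-v\big(\hat g-(\hat g^\top v)v\big)^\top\Big).$$
Then $|J_x|\le11$ and $J_xv=g$, that is,
$$J_x(x-\omega)=x-\varphi(x).\tag{13}$$
Let $\mathcal T(\varphi,\omega,Q)$ be the convex hull of $I$ and all these matrices.

**Lemma 9 (Uniform nonsingularity).** *Every $J\in\mathcal T(\varphi,\omega,Q)$ satisfies $|Jp|\ge\tau|p|$ for all $p$.*

*Proof.* We first show that, for admissible $x$ and $\vartheta\in[0,1]$,
$$|\vartheta v+(1-\vartheta)g|\ge\varepsilon_0/16.\tag{14}$$
The vector equals $tu$, where $u=x-\vartheta\omega-(1-\vartheta)\varphi(x)$. If $|x|\ge3$, its norm is at least $(|x|-1)/(|x|+1)\ge1/2$. If $|x|\le3$, then $t\ge1/4$, $|u|\ge\varepsilon_0-2\vartheta$, and $|u|\ge|\omega^\top u|\ge\vartheta-4\tau$. Hence $3|u|\ge\varepsilon_0-8\tau\ge3\varepsilon_0/4$, which gives (14).

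Next we show that, for admissible $x,x'$ and either sign,
$$|v\pm v'|\le2\delta_0\ \Longrightarrow\ |g\pm g'|\le\varepsilon_0/64.\tag{15}$$
By (12), the hypothesis gives $|t\pm t'|\le2\delta_0+4\tau\le3\delta_0$. For the plus sign, this yields $|g+g'|\le8\delta_0$. For the minus sign, assume $t\le t'$. If $t'\le\sqrt{\delta_0}$, then $|g-g'|\le6\sqrt{\delta_0}$ by (12). Otherwise,
$$t|x-x'|=|v-(t/t')v'|\le2\delta_0+3\delta_0/t'\le5\sqrt{\delta_0}.$$
Since $g=v+t(\omega-\varphi(x))$, we obtain $|g-g'|\le8\delta_0+5\Lambda_0\sqrt{\delta_0}$. In all cases (15) follows from the choice of $\delta_0$.

Now let $J=\lambda_0I+\sum_{k\ge1}\lambda_kJ_{x_k}$ be a convex combination, and suppose that $|p|=1$ and $|Jp|<\tau$. Change the sign of each pair $(v_k,g_k)$ if necessary so that $v_k^\top p\ge0$. We have $p^\top Q^\top p=0$ and
$$p^\top Q^\top J_{x_k}p\ge1-(v_k^\top p)^2-\tau\ge\tfrac12|v_k-p|^2-\tau.$$
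Therefore $\sum_{k\ge1}\lambda_k|v_k-p|^2\le4\tau$.

Call $k$ *near* if $|v_k-p|\le\delta_0$. The other indices $k\ge1$ have total weight at most $4\tau/\delta_0^2=\delta_0$, and each satisfies $|J_{x_k}p-p|\le12$. If no index is near, then $|Jp|\ge1-12\delta_0$, a contradiction.

Otherwise fix a near pair $(v,g)$, and let $\lambda$ be the total weight of the near indices. By (15), each near $k$ satisfies $|J_{x_k}p-g|\le11\delta_0+\varepsilon_0/64$. Hence
$$|Jp-(1-\lambda)v-\lambda g|\le24\delta_0+\varepsilon_0/64\le\varepsilon_0/32.$$
By (14), $|Jp|\ge\varepsilon_0/32>\tau$, again a contradiction. ∎

One such set will defeat a constant fraction of any finite list of iterations. We place many of them in nearly orthogonal subspaces to defeat all iterations at once.

**Proposition 10 (Hard set).** *There are absolute constants $\alpha_1,\sigma_1>0$ such that, for large $n$, some finite set $\mathcal V\subset\mathbb R^{n\times n}$ containing $I$ satisfies $L(\operatorname{conv}\mathcal V)\le12$, $\sigma(\operatorname{conv}\mathcal V)\ge\sigma_1$, and (10).*

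*Proof.* Put $\zeta=\tau/24$, and let $d$ be the largest even integer not exceeding $\zeta^2n/64$. Choose $\alpha_1$ so small that, for large $n$, the number $T=\lfloor2^{\alpha_1n}\rfloor$ satisfies
$$T\le2^{\alpha_0d},\qquad T\le2^{d/4},\qquad2(3T+1)\,\mathrm e^{-(d-1)\tau^2/50}\le\tfrac14.\tag{16}$$
It suffices to treat this $T$, since shorter recursions can be padded with zero coefficients.

*Step 1: Subspaces.* There are $2^d$ linear isometries $U_i:\mathbb R^d\to\mathbb R^n$ with $|U_i^\top U_j|\le\zeta$ for $i\ne j$. To see this, draw them independently and uniformly. The norm of $U_i^\top U_j$ is at most twice the maximum of its bilinear form on a $1/4$-net. By (F3), the probability of failure is at most $4^d\cdot81^d\cdot2\mathrm e^{-n\zeta^2/8}<1$.

Given any sets $\mathcal T_i$ as in Lemma 9, define
$$\mathcal J_0=\operatorname{conv}\bigcup_i\{I+U_i(J-I)U_i^\top:\ J\in\mathcal T_i\}.$$
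Its elements have norm at most $11$. They have the form $J=I+\sum_i\lambda_iU_iY_iU_i^\top$, with convex weights $\lambda_i$, $I+Y_i\in\mathcal T_i$ and $|Y_i|\le12$.

Given $p$, choose $i$ maximizing $m=|U_i^\top p|$. Since $I+\lambda_iY_i\in\mathcal T_i$, Lemma 9 gives
$$|Jp|\ge|U_i^\top Jp|\ge\tau m-12\zeta m=\tau m/2.$$
Also $|p|\le|Jp|+12m$. Hence $|Jp|\ge\tau|p|/25$ on $\mathcal J_0$, for any choice of the $\mathcal T_i$.

*Step 2: Finitely many types of iteration.* Put $\sigma_1=\tau/50$ and $q=\lceil n/\sigma_1\rceil$. Let $\mathcal G$ be the set of matrices with entries in $q^{-1}\mathbb Z$ and norm at most $12$, so that $|\mathcal G|\le(25q)^{n^2}$. Let $\mathcal V$ consist of the matrices in $\mathcal G$ within distance $\sigma_1$ of an element of $\mathcal J_0$. Entrywise rounding shows that $\mathcal J_0\subseteq\operatorname{conv}\mathcal V$. Moreover $I\in\mathcal V$, and $\sigma(\operatorname{conv}\mathcal V)\ge\sigma_1$ by Step 1. It remains to choose the $\mathcal T_i$.

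Let $\mathcal U$ be a $1/4$-net of the unit sphere of $\mathbb R^n$ with at most $9^n$ points. For each $(J_k)\in\mathcal G^T$ and $u\in\mathcal U$, the quantity $|R_{T+1}u|^2-1/4$ is a polynomial of degree at most $2T$ in the $n^2T(T+1)/2$ entries of $W=(W_{kj})$. Call the sign pattern of these polynomials the *type* of $W$. Types do not depend on the $\mathcal T_i$.

By (F2), there are at most $\exp(O(n^4T^3\ln n))$ types. By (16), this is less than $(4/3)^{2^d}$ for large $n$. Make a list with one representative of each type.

*Step 3: Each subspace defeats a quarter of the list.* At stage $i$, consider the following randomized algorithm for a map $\varphi$. Pick $W$ uniformly from the current list, and compute
$$x_k=\sum_{j<k}W_{kj}y_j\quad(k\le T+1),\qquad y_k=x_k-U_i\varphi(U_i^\top x_k)\quad(k\le T).$$
By (F1), there is a $\varphi$ for which at least a third of the listed $W$ have all their queries $\tilde x_k=U_i^\top x_k$, $k\le T$, satisfying the first condition in (11). Fix this $\varphi$.

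Draw $\omega$ uniformly, and independently draw $Q$ as a uniformly random orthogonal conjugate of a fixed orthogonal skew-symmetric matrix. The points $x_k$ do not depend on $\omega$ or $Q$. For a fixed unit vector $v$, the vector $Qv$ is uniform on the unit sphere of $v^\perp$. By (F3), (12) and (16), each of the above $W$ satisfies the following with probability at least $3/4$:
$$\tilde x_1,\dots,\tilde x_T\ \text{are admissible},\qquad|(U_i\omega)^\top x_{T+1}|\le\tau|x_{T+1}|.\tag{17}$$
So some pair $(\omega,Q)$ gives (17) for at least a quarter of the list. Set $\mathcal T_i=\mathcal T(\varphi,\omega,Q)$ and remove these $W$ from the list. After at most $2^d$ stages the list is empty. For any unused indices, take $\mathcal T_i=\{I\}$.

*Step 4: Conclusion.* Let $W$ be removed at stage $i$, and put $J_k=I+U_i(J_{\tilde x_k}-I)U_i^\top\in\mathcal J_0$. By (13), $J_k(x_k-U_i\omega)=y_k$. Induction in (9) then gives $x_k-U_i\omega=-R_kU_i\omega$. By (17),
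$$|R_{T+1}|\ge|x_{T+1}-U_i\omega|\ge\sqrt{1-\tau^2}\ge3/4.$$
The matrix $R_{T+1}$ is affine in each $J_k$ separately. We can therefore replace the $J_k$, one at a time, by elements of $\mathcal V$ without decreasing its norm. Some $u\in\mathcal U$ then has $|R_{T+1}u|\ge9/16>1/2$. The inequality $|R_{T+1}u|>1/2$ holds, with the same $J_k$ and $u$, for every $W$ of the same type. Every type was removed, so (10) follows. ∎
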